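# Pricing by Queue Length Without Demand Information: The Exact First-Order Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm runs a first-come, first-served $M/M/1$ queue. It knows the distribution of customer valuations, which is bounded, smooth and strictly regular, but it does not know the arrival rate. Haviv and Randhawa (2014) found the best guarantee of a flat price. For uniform valuations, it falls to 75% as the delay cost $h$ vanishes. We let the posted price and any delay announcement depend on the current queue length alone, and we determine exactly which losses of order $\sqrt h$, nondecreasing in the arrival rate, are attainable as $h\to0$. At every arrival rate, one explicit schedule earns the revenue of the best flat price for that rate, up to $o(\sqrt h)$. No such rule cuts the loss of that informed price by a fixed fraction at all congested rates, whatever it conceals about the queue. For valuations uniform on $[0,v]$ and service rate $\mu$, the best worst-case share of the informed dynamic revenue is $1-(1.262\ldots+o(1))\sqrt{h/(\mu v)}$.

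*Keywords:* queues; state-dependent pricing; information design; robust optimization

## 1. Introduction

The operator of a toll lane or a computing service may have no forecast of today's demand, but he can usually see his queue. Haviv and Randhawa (2014), hereafter HR, ask what he can earn from a flat price chosen without knowing the arrival rate. Their answer is exact, and for uniform valuations it is very favorable when waiting is expensive. When waiting is cheap, or equivalently when the system is large, the guarantee drops to 75%. For truncated exponential valuations it can be arbitrarily close to zero.

How far can this be improved if the price may respond to the queue, but still not to the arrival rate? The queue must then serve as the firm's demand estimate. A steep schedule reacts to random fluctuations and so misprices. A gentle schedule reaches high prices only after a long queue has formed. The firm might also gain by hiding the queue, because customers in HR's model know the arrival rate, and their beliefs about delay can respond to it.

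We resolve this trade-off to first order as $h\to0$, under Assumption 1 below. Loss is measured from the revenue of the deterministic system.

1. **Seeing the queue can replace knowing demand.** One schedule has the same first-order loss as HR's fully informed flat price, at every arrival rate (Theorem 1).
2. **A differential equation describes everything attainable.** It gives a necessary and sufficient condition for a nondecreasing loss profile to be achievable (Theorem 2). The lower bound allows nonmonotone prices, randomization and any disclosure policy.
3. **The optimal constants follow.** On an interval of congested arrival rates, the best worst-case ratio to the loss of the informed flat price has a closed form (Corollary 1). We also solve the maximin problem over all arrival rates to first order (Theorem 3).

## 2. Connections to Literature

The closest papers are HR and Kim and Randhawa (2018). The latter study a visible queue with known demand. In our scaling, static pricing there loses order $h^{1/2}$ and dynamic pricing order $h^{2/3}$. Qu and Varma (2026) establish the second order over general policies, viewing the loss as a divergence between the stationary distribution and its shift. Our lower bound starts from the same view. Bergquist and Elmachtoub (2026) give nonasymptotic guarantees for static prices. These last three papers tune the policy to the arrival rate. Chen et al. (2026) instead learn demand from past observations, which our rules cannot do.

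Using a backlog as a shadow price is a standard idea. Drift-plus-penalty arguments (Neely 2010) yield losses of order $\sqrt h$ without rate information, and the finite-memory estimation bound of Leighton and Rivest (1986) suggests that this order is unavoidable. Our contribution is the exact coefficient as a function of the arrival rate, with a matching lower bound. To our knowledge neither was known, even for a visible queue.

Announcements are modeled in the spirit of Lingenbrink and Iyer (2019). For social welfare, demand-independent regulation is possible through quadratic charges on realized congestion, an idea going back to Kelly (1991), or through random priorities (Haviv and Oz 2018). Here the discipline is fixed and each customer sees her price before joining. The proof borrows two classical tools: IMS localization (Cycon et al. 1987) and the uncertainty inequality.

## 3. Framework

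### 3.1. Model

Potential customers arrive at Poisson rate $\lambda$. Their valuations are independent, with distribution $F$ on $[0,v]$, density $f$ and tail $\bar F$. Waiting in queue costs $h$ per unit time. We take the service rate to be one. For a general rate $\mu$, replace $\lambda$ and $h$ by $\lambda/\mu$ and $h/\mu$.

**Assumption 1.** *The density is continuously differentiable on $[0,v]$ and positive on $(0,v)$. The virtual valuation $\varphi(x)=x-\bar F(x)/f(x)$ satisfies $\inf_{(0,v)}\varphi'>0$.*

The last condition follows from HR's assumption of a nondecreasing hazard rate.

A *rule* $P$ specifies, for each number $n$ in the system, a distribution over countably many signals. A signal consists of a nonnegative price and a message. The rule may depend on $F$ and $h$. Customers know $P$ and $\lambda$, see the signal, and decide irrevocably whether to join.

Let $\pi$ be a distribution on $\{0,1,\dots\}$ with finite mean. Draw $N$ from $\pi$, draw the signal $Z$ according to $P$, and write $p(Z)$ for its price. The joining rate is
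$$A=\lambda\bar F\big(p(Z)+h\,\mathbb E[N\mid Z]\big).$$
We call $\pi$ an *equilibrium* if
$$\pi_{n+1}=a_n\pi_n,\qquad a_n=\mathbb E[A\mid N=n].\tag{1}$$
Its revenue is $\mathbb E[p(Z)A]$. Let $R(\lambda,P)$ be the supremum of revenue over equilibria, or zero if there is none. This convention only strengthens the lower bound, and the rules we construct have unique equilibria.

A flat price with no message gives HR's model. Let $R^*(\lambda)$ be their benchmark, the revenue of the best flat price for $\lambda$. Let $R^D(\lambda)=\sup_PR(\lambda,P)\ge R^*(\lambda)$ be the informed dynamic revenue.

### 3.2. Preliminary Analysis

Let $\theta=\varphi^{-1}$ on $[0,v]$, with $\theta(v)=v$. This function is increasing and Lipschitz. The congestion-free monopoly price is $\theta(0)>0$, and it fills capacity at the arrival rate $\lambda_0=1/\bar F(\theta(0))$. We call rates $\lambda>\lambda_0$ *congested*. The shadow price of capacity is
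$$m(\lambda)=\varphi\big(\bar F^{-1}(1/\lambda)\big)\quad(\lambda>\lambda_0),\qquad m(\lambda)=0\quad(\lambda\le\lambda_0).$$
It increases to $m(\infty)=v$.

The function $r_\lambda(a)=a\bar F^{-1}(a/\lambda)$ is strictly concave on $[0,\lambda]$. At congested rates,
$$r_\lambda'(1)=m(\lambda),\qquad k(\lambda):=-r_\lambda''(1)=\frac{dm}{d\ln\lambda}>0.$$
The deterministic revenue is
$$\bar R(\lambda)=\max_{a\le\min(1,\lambda)}r_\lambda(a)=\min(1,\lambda/\lambda_0)\,\theta(m(\lambda)).$$
Define the losses $L(\lambda,P)=\bar R(\lambda)-R(\lambda,P)$ and $L^*(\lambda)=\bar R(\lambda)-R^*(\lambda)$. Proofs are in the appendix.

**Lemma 1.** *Suppose Assumption 1 holds.*

1. *Equilibrium revenue equals $\mathbb E\,r_\lambda(A)-h\,\mathbb E(N-1)^+$ and is at most $\bar R(\lambda)$. For $\lambda>\lambda_0$, the shortfall is*
$$\mathbb E\,B_\lambda(A)+m(\lambda)\pi_0+h\,\mathbb E(N-1)^+,\tag{2}$$
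*where $B_\lambda(a)=r_\lambda(1)+m(\lambda)(a-1)-r_\lambda(a)\ge0$.*
2. *For each $\lambda$, $L^*(\lambda)=2\sqrt{h\,m(\lambda)}+o(\sqrt h)$. The error is uniform on compact subsets of $(\lambda_0,\infty)$.*

## 4. Performance of Demand-Independent Rules

### 4.1. Matching the Informed Flat Price

Let $Y:[0,\bar q]\to[0,v]$ be a continuously differentiable bijection with $Y'>0$ on $(0,\bar q)$. Put $\psi_n=Y(\min(n\sqrt h,\bar q))$. The rule $P_Y$ announces $n$ and posts
$$p_n=\theta(\psi_n)-hn\quad\text{if }\psi_n<v,\qquad p_n=v\quad\text{otherwise}.$$
It acts as though the shadow price were $\psi_n$, and it discounts the price by the customer's expected waiting cost. All prices are positive for small $h$.

**Proposition 1.** *Suppose Assumption 1 holds, and let $q=Y^{-1}(m(\lambda))$. As $h\to0$:*

1. *$L(\lambda,P_Y)/\sqrt h\to q+Y'(q)/2$, uniformly on compact subsets of $(\lambda_0,\infty)$;*
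2. *$L(\lambda,P_Y)/\sqrt h\le\min(1,\lambda/\lambda_0)\,\big(q+Y'(q)+o(1)\big)$, uniformly over $\lambda>0$.*

The term $q$ is the cost of holding the queue that encodes demand. The term $Y'(q)/2$ is the cost of price fluctuations. For $Y(q)=q^2$ they add up to $2\sqrt m$, the coefficient in Lemma 1. This gives the first result.

**Theorem 1.** *Suppose Assumption 1 holds. Announce $n$, and post $\theta(hn^2)-hn$ while $hn^2<v$ and $v$ thereafter. For every fixed $\lambda>0$, this rule earns $R^*(\lambda)+o(\sqrt h)$ as $h\to0$.*

For uniform valuations the price is $v/2+hn(n-2)/2$.

### 4.2. The Attainable Losses

A *profile* is a bounded, nondecreasing, Lipschitz function $\ell:\mathbb R\to(0,\infty)$. A function specified on an interval is extended by constants. Let $y$ solve
$$y'(q)=2\big(\ell(y(q))-q\big),\qquad y(0)=x,\tag{3}$$
and define the *reach* $M(\ell,x)=\max_{q\ge0}y(q)$. By Proposition 1, equation (3) raises the price as fast as the allowed loss $\ell$ permits. Our main theorem says that no rule of any other form does better.

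**Theorem 2.** *Suppose Assumption 1 holds. Let $\ell$ be a profile and $0\le m_-<m_+\le v$. There are rules $P_h$ such that, as $h\to0$,*
$$L(\lambda,P_h)\le\big(\ell(m(\lambda))+o(1)\big)\sqrt h\quad\text{uniformly over }m_-<m(\lambda)<m_+,\tag{4}$$
*if and only if $M(\ell,m_-)\ge m_+$. The condition is necessary even if (4) is required only along a sequence $h\to0$. When it holds, deterministic rules that announce the queue length suffice.*

The intuition for necessity is clearest when the queue is announced. The stationary distributions then form an exponential family in $\ln\lambda$, so
$$\frac{d\,\mathbb EN}{d\ln\lambda}=\operatorname{Var}N.$$
Keeping the variance small requires price fluctuations, which cost at least about $k/(2\operatorname{Var}N)$. Allowing a large variance lengthens the queue at all higher arrival rates.

Concealment destroys this identity. Beliefs then move the joining rates by amounts of order $\sqrt h$ that depend on $\lambda$, and these changes compound over order $h^{-1/2}$ states. The proof recovers the identity within short windows of queue lengths and bounds how many arrival rates each window can serve.

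**Corollary 1.** *Suppose Assumption 1 holds and $\lambda_0<\lambda_-<\lambda_+<\infty$. Then*
$$\lim_{h\to0}\ \inf_P\ \sup_{\lambda_-<\lambda<\lambda_+}\frac{L(\lambda,P)}{L^*(\lambda)}=\sin\alpha,$$
*where $\alpha\in(0,\pi/2)$ solves*
$$4\alpha\tan\alpha=\ln\frac{m(\lambda_+)}{m(\lambda_-)}.$$

For uniform valuations and $3<\lambda<10$, the limit is about $0.44$. A coarse forecast and a view of the queue thus remove more than half the loss of a perfectly informed flat price.

As $\lambda_-\downarrow\lambda_0$, the limit tends to one. Hence no rule improves on the loss in Theorem 1 by a fixed fraction at all congested rates.

### 4.3. Worst-Case Revenue Ratio

We now return to HR's maximin criterion, using the stronger benchmark $R^D$.

**Theorem 3.** *Suppose Assumption 1 holds and $\lambda_0<\Lambda\le\infty$. Let $c^*$ be the least $c>0$ with $M(c\theta,0)\ge m(\Lambda)$. As $h\to0$,*
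$$\sup_P\ \inf_{0<\lambda<\Lambda}\frac{R(\lambda,P)}{R^D(\lambda)}=1-c^*\sqrt h+o(\sqrt h).$$

#### 4.3.1. Uniform Valuations

Take $\Lambda=\infty$. Here $\theta(m)=(v+m)/2$, and while $0\le y\le v$, equation (3) gives
$$y(q)=(v-2/c^2)(e^{cq}-1)+2q/c.$$
For $x=c^2v<2$, the maximum of this expression is $v\big[\frac2x\ln\frac{2}{2-x}-1\big]$. It equals $v$ when $(2-x)e^x=2$, that is, at $x=1.5936\ldots$. Hence $c^*=1.262\ldots/\sqrt v$.

By Lemma 1 and (10) below, the informed flat price has relative loss coefficient $2\sqrt m/\theta(m)$, which tends to $2/\sqrt v$ as $\lambda\to\infty$. With $\nu=h/(\mu v)\to0$, we obtain the following comparison.

| Pricing method | Worst-case share of $R^D$ |
|---|---|
| Flat price, arrival rate unknown (HR) | at most $3/4+o(1)$ |
| Flat price, arrival rate known | at most $1-(2-o(1))\sqrt\nu$ |
| Best queue-length rule, arrival rate unknown | $1-(1.262\ldots+o(1))\sqrt\nu$ |

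On this criterion, seeing the queue is worth strictly more than knowing demand.

#### 4.3.2. Truncated Exponential Valuations

HR's Example 1 truncates the unit exponential distribution to $[0,v]$, and their guarantee vanishes as $v\to\infty$. Here $\theta(m)=1+m-e^{\theta(m)-v}$, so $\theta(m)/(1+m)\to1$ uniformly on $[0,v]$.

With $1+m$ in place of $\theta(m)$, the solution of (3) is
$$y(q)=\Big(1-\frac1{2c^2}\Big)(e^{2cq}-1)+\frac qc.$$
It is unbounded above exactly when $c\ge1/\sqrt2$. By comparison of solutions, the constant $c^*$ for $\Lambda=\infty$ tends to $1/\sqrt2$ as $v\to\infty$. The coefficient therefore stays bounded on the family that defeats flat pricing.

## 5. Discussion

### 5.1. The Role of Announcements

The constructions do not need messages. Moving each $\psi_n\in(0,v)$ by at most $h$ makes the prices of the admitting states distinct, and it leaves the estimates in Proposition 1 unchanged. The price then reveals the queue length. The same limits therefore hold in HR's unobservable queue when customers see only the current price.

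### 5.2. Social Optimization

For welfare, replace $r_\lambda(a)$ by $\int_0^a\bar F^{-1}(x/\lambda)\,dx$. Then $\varphi$ and $\theta$ become the identity, and $\lambda_0=1$. At congested rates, the proofs of Lemma 1, Proposition 1(1) and the necessity part of Theorem 2 apply unchanged.

In particular, for each $\lambda>\mu$, showing the queue and charging $hn(n-1)/\mu$ attains the welfare of the informed flat toll up to $o(\sqrt h)$. This toll uses neither $\lambda$ nor $F$. The lower bound in Corollary 1 also carries over.

## 6. Conclusion

When waiting is cheap, a fixed table of prices indexed by queue length recovers the revenue that a flat price loses through ignorance of demand. Equation (3) gives the exact first-order limit of such tables, and concealing the queue does not move that limit. The results are asymptotic and do not identify the best rule at a fixed $h$. The lower bound does not cover rules that remember past traffic or bill customers after they join.

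## Appendix. Proofs

### A.1. Proof of Lemma 1

The rate $A$ is a function of $Z$, so $\mathbb E[p(Z)A]=\mathbb E\,r_\lambda(A)-h\,\mathbb E[AN]$. By (1), $\mathbb E[AN]=\mathbb E(N-1)^+$ and $\mathbb EA=1-\pi_0$. Part 1 follows from these identities and Jensen's inequality.

Let $\lambda>\lambda_0$. A flat price with joining rate $1-x$ loses
$$B_\lambda(1-x)+mx+h(1/x-2+x).$$
This is at least $2\sqrt{hm}-2h$. The choice $x=\sqrt{h/m}$ comes from a positive price when $h$ is small, and it loses $2\sqrt{hm}+O(h)$, locally uniformly in $\lambda$.

For $\lambda\le\lambda_0$ we have $r_\lambda'(\lambda/\lambda_0)=0$, so the joining rate $(1-h^{1/3})\lambda/\lambda_0$ loses $O(h^{2/3})$. ∎

### A.2. Proofs of Proposition 1 and Theorem 1

Write $G=\bar F\circ\theta$, so that $a_n=\lambda G(\psi_n)$. The chain is finite and (1) determines $\pi$. Let $\Pi(\psi)=\max_a\{r_\lambda(a)-\psi a\}$. The maximizer is $\lambda G(\psi)$, and
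$$D(\psi):=\Pi(\psi)+\psi-\bar R(\lambda)=\int_m^\psi(1-\lambda G(x))\,dx\ge0.$$
Since $r_\lambda(a_n)=\Pi(\psi_n)+a_n\psi_n$ and $\psi_0=0$, Lemma 1 and (1) give
$$L=\mathbb E\big[\psi_N-\psi_{N-1}+h(N-1);\,N\ge1\big]-\mathbb E\,D(\psi_N).\tag{5}$$

Fix a small $\varepsilon>0$. By compactness,
$$\rho:=\max_{0\le s\le\bar q-\varepsilon}\frac{G(Y(s+\varepsilon))}{G(Y(s))}<1.$$
For every $\lambda$, we have $a_n\le\rho$ when $n\sqrt h\ge q+\varepsilon$, and $a_n\ge1/\rho$ when $n\sqrt h\le q-\varepsilon$. Summing geometric series gives, uniformly in $\lambda$,
$$\mathbb P\big(|N\sqrt h-q|>2\varepsilon\ \big|\ N\ge1\big)=O\big(\rho^{\varepsilon/\sqrt h}\big).$$
Also $\mathbb P(N\ge1)=\mathbb E\,a_N\le\min(1,\lambda/\lambda_0)$. Dropping $D$ from (5) and using the uniform continuity of $Y'$ proves part 2.

Now restrict $\lambda$ to a compact subset of $(\lambda_0,\infty)$. Then $\pi_0$ is exponentially small as well, and the first expectation in (5) is $\sqrt h\,(q+Y'(q)+o(1))$. Because $G'$ is continuous and $G'(m)<0$,
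$$D(\psi)=\big(\tfrac12+o(1)\big)(1-\lambda G(\psi))(\psi-m)\quad\text{as }\psi\to m,$$
uniformly in $\lambda$. By (1),
$$\mathbb E[(1-a_N)(\psi_N-m)]=\mathbb E[\psi_N-\psi_{N-1};N\ge1]-m\pi_0=\sqrt h\,(Y'(q)+o(1)).$$
The integrand on the left is nonnegative and bounded, and the tails of $N$ are exponentially small. Hence $\mathbb E\,D(\psi_N)=\sqrt h\,(Y'(q)/2+o(1))$, which proves part 1.

For Theorem 1, take $Y(q)=q^2$. Apply part 1 if $\lambda>\lambda_0$ and part 2 otherwise, and compare with Lemma 1. ∎

### A.3. Proof of Theorem 2: Sufficiency

Let $y$ solve (3) from $m_-$. If $y'(q_0)\le0$, then for $q\ge q_0$,
$$y'(q)\le2\operatorname{Lip}(\ell)\,(y(q)-y(q_0))^+,$$
so $y$ never again exceeds $y(q_0)$. Thus $y'>0$ before $y$ first reaches $m_+$. On this initial stretch put $\sigma_0(m)=y'(y^{-1}(m))$. Equation (3) reads
$$\int_{m_-}^m\frac{dx}{\sigma_0(x)}+\frac{\sigma_0(m)}2=\ell(m),\qquad m_-\le m\le m_+.$$

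Fix $\varepsilon>0$. Extend $\sigma_0+\varepsilon$ to a positive continuous function $\sigma_1$ on $[0,v]$ with $\int_0^{m_-}1/\sigma_1\le\varepsilon$. Set
$$\sigma(m)=\min\big\{\sigma_1(m),\,K\sqrt{m(v-m)}\big\},$$
with $K$ so large that $\int_0^v(1/\sigma-1/\sigma_1)\le\varepsilon$.

Let $Y$ be the inverse of $m\mapsto\int_0^m1/\sigma$. Then $Y'=\sigma(Y)$ vanishes at both ends, and $q+Y'(q)/2\le\ell(m)+3\varepsilon$ whenever $m=Y(q)\in[m_-,m_+]$. Use Proposition 1(2) near the ends, where $Y'$ is small, and Proposition 1(1) elsewhere. For small $h$,
$$L(\lambda,P_Y)\le\min(1,\lambda/\lambda_0)\big(\ell(m(\lambda))+4\varepsilon\big)\sqrt h\quad\text{whenever }m(\lambda)\in[m_-,m_+].\tag{6}$$
Letting $\varepsilon\to0$ slowly enough with $h$ gives (4). ∎

### A.4. Proof of Theorem 2: Necessity

The reach is continuous in its initial value. By shrinking the interval, we may therefore assume that $0<m_-<m_+<v$ and that (4) holds on the closed interval. For each $\lambda$ in the corresponding compact range, choose an equilibrium whose loss satisfies (4).

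Put $\delta=h^{1/4}$. The positive constants $c,C$ below depend only on $F$, $\ell$ and the interval.

**Step 1: a quadratic form and an approximate recursion.** Set $\pi_n=0$ for $n<0$, and let $u_n=\sqrt{\pi_n}$. The ratio $B_\lambda(a)/(\sqrt a-1)^2$ extends continuously to $a=1$ with value $2k(\lambda)$. By strict concavity and compactness, it lies in $[c,C]$.

When $\pi_n>0$, let $w_n$ be this ratio at $a=a_n$. Put $w_{-1}=m(\lambda)$, and $w_n=2k(\lambda)$ for all remaining $n$. Conditional Jensen's inequality in (2), together with (1), gives
$$\sum_{n\in\mathbb Z}w_n(u_{n+1}-u_n)^2+\delta^4\sum_nn\,u_n^2\le(\ell(m)+o(1))\,\delta^2.\tag{7}$$

Let $d_n$ be the expectation of $\bar F(p(Z))$ under the signal distribution for state $n$, with $d_n=0$ for $n<0$. **These numbers do not depend on $\lambda$.** Put $e_n=\pi_{n+1}-\lambda d_n\pi_n$. Since $\bar F$ is Lipschitz, (7) implies
$$\sum_{n\in\mathbb Z}|e_n|\le\pi_0+\lambda\|f\|_\infty\,h\,\mathbb EN\le C\delta^2.$$

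**Step 2: assigning a window to each arrival rate.** Fix $\varepsilon\in(0,1)$ and a large $S>2/\varepsilon$. Define $\chi$ to rise as a quarter sine wave on $[0,S]$, equal one on $[S,S^2]$, fall as a quarter cosine wave on $[S^2,S^2+S]$, and vanish elsewhere. For $b\in\mathbb Z$, put $\chi_{b,n}=\chi(n\delta-bS^2)$. Then
$$\sum_b\chi_{b,n}^2=1,\qquad\sum_b(\chi_{b,n+1}-\chi_{b,n})^2\le4\delta^2/S^2.$$
Expanding squares gives the localization identity
$$\sum_b(\chi_{b,n+1}u_{n+1}-\chi_{b,n}u_n)^2=(u_{n+1}-u_n)^2+u_nu_{n+1}\sum_b(\chi_{b,n+1}-\chi_{b,n})^2.$$

Define the position, mass, energy and error of window $b$ by
$$q_b=bS^2\delta,\qquad\omega_b=\sum_n\chi_{b,n}^2\pi_n,$$
$$\mathcal E_b=\sum_nw_n(\chi_{b,n+1}u_{n+1}-\chi_{b,n}u_n)^2,\qquad E_b=\sum_{n:\,\chi_{b,n}>0}|e_n|.$$
Each $n$ lies in at most two windows, and $\delta^2q_b\le\delta^4n$ on window $b$. So, for $S$ large and then $h$ small, Step 1 gives
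$$\sum_b\big(\mathcal E_b+\delta^{1/2}E_b+\delta^2q_b\omega_b\big)\le(\ell(m)+\varepsilon)\delta^2.$$
Since $\sum_b\omega_b=1$, some $b$ with $\omega_b>0$ satisfies
$$\frac{\mathcal E_b+\delta^{1/2}E_b}{\delta^2\omega_b}\le g:=\ell(m)+\varepsilon-q_b.\tag{8}$$
Assign $\lambda$ to one such window. Necessarily $b\ge-1$ and $0<g\le\sup\ell+2$.

**Step 3: the capacity of a window.** Choose $\eta>0$ so small that
$$e^{\eta(S^2+S)}(S^2+S)<(1+\varepsilon)S^2.$$
Take a grid $\lambda_1<\dots<\lambda_J$ spanning the range, with $m(\lambda_1)=m_-$ and spacing $\eta\delta$ in $\ln\lambda$. Write $m_j,k_j,g_j,b(j)$ for the quantities belonging to $\lambda_j$. We claim that for all small $h$ and every $b$,
$$\sum_{j:\,b(j)=b}\frac{\eta k_j}{2g_j}\le(1+\varepsilon)S^2.\tag{9}$$

Suppose this fails along a sequence $h\to0$, where $b$ may vary with $h$. Each term is bounded below by a positive constant, so a bounded number of indices already violate (9). Keep only these indices. Pass to a subsequence on which their number is constant and, after relabeling, each $\lambda_j$ and $g_j$ converges.

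*Limit functions.* For each retained index, let $U_j^h$ be the piecewise linear function that takes the value $\chi_{b,n}u_n/\sqrt{\delta\omega_b}$ at $x=n\delta-bS^2$. Here $u$ and $\omega_b$ are those of $\lambda_j$.

These functions have supports in a fixed bounded interval, and (8) bounds their derivatives in $L^2$. Along a further subsequence, they converge uniformly and weakly in $H^1$ to functions $U_j\ge0$. Each $U_j$ vanishes outside $(0,S^2+S)$ and satisfies $\int U_j^2=1$.

On a compact subset of $\{U_j>0\}$, uniform convergence forces $u_{n+1}/u_n\to1$ uniformly, and hence $w_n\to2k_j$. Apply weak lower semicontinuity to (8) on such subsets and exhaust $\{U_j>0\}$. With $k_j,g_j$ now denoting limits, we obtain
$$2k_j\int(U_j')^2\le g_j.$$
In particular $g_j>0$.

*Components coincide or are disjoint.* Normalize $\tilde\pi_n=\pi_n/(\delta\omega_b)$. By (8), summing over the window,
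$$\sum|\tilde\pi_{n+1}-\lambda_jd_n\tilde\pi_n|=\frac{E_b}{\delta\omega_b}=O(\delta^{1/2}).$$
On a compact interval where $U_j>0$, the numbers $\tilde\pi_n$ are bounded away from zero. There $d_n>0$ for small $h$, and taking logarithms gives, for $n<n'$,
$$\ln\tilde\pi_{n'}-\ln\tilde\pi_n=(n'-n)\ln\lambda_j+\sum_{l=n}^{n'-1}\ln d_l+o(1).$$

Suppose a component $I$ of $\{U_i>0\}$ meets a component $I'$ of $\{U_j>0\}$, with $i\ne j$. Subtract the last relation for $i$ from that for $j$ on compact subintervals of $I\cap I'$. The terms $\ln d_l$ cancel, and the cutoff cancels in the ratio $U_j^h/U_i^h$. It follows that $(\ln\lambda_j-\ln\lambda_i)/\delta$ has a finite limit $s$, with $|s|\ge\eta$, and that
$$U_j(x)^2=\kappa\,e^{sx}\,U_i(x)^2\quad\text{on }I\cap I'$$
for some $\kappa>0$. At each endpoint of $I\cap I'$ one of the two functions vanishes, so by continuity both do. Hence $I=I'$.

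*Counting.* For each $j$, choose a component $I_j$ of $\{U_j>0\}$ on which the $L^2$-normalized restriction $V_j$ satisfies $\int(V_j')^2\le g_j/(2k_j)$. One exists by averaging. Let $\bar x_j$ and $\operatorname{Var}_j$ be the mean and variance of the density $V_j^2$. Since $V_j$ vanishes at both endpoints,
$$1=-2\int(x-\bar x_j)V_jV_j'\le2\sqrt{\operatorname{Var}_j}\,\|V_j'\|_2.$$
Thus $\operatorname{Var}_j\ge k_j/(2g_j)$.

The densities $V_j^2$ that share an interval $I$ belong to one exponential family on $I$, and their parameters $s_j$ are at least $\eta$ apart. In such a family the mean $\bar x(s)$ has derivative $\operatorname{Var}(s)$. The derivative of $\operatorname{Var}(s)$ is the third central moment, whose absolute value is at most $|I|\operatorname{Var}(s)$. Therefore
$$\sum_{j:\,I_j=I}\eta\operatorname{Var}_j\le e^{\eta|I|}\sum_{j:\,I_j=I}\big(\bar x(s_j+\eta)-\bar x(s_j)\big)\le e^{\eta|I|}\,|I|.$$
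The distinct intervals are disjoint and have total length at most $S^2+S$. Summing over them gives $\sum_j\eta k_j/(2g_j)<(1+\varepsilon)S^2$ in the limit. This contradiction proves (9).

**Step 4: assembling the windows.** Return to the full grid, and put
$$\tau_j=\frac{\eta\delta k_j}{2(1+\varepsilon)g_j},\qquad T_i=\sum_{j\le i}\tau_j.$$
By (9), we can place intervals of lengths $\tau_j$, with disjoint interiors, so that the $j$th lies in $[q_{b(j)},q_{b(j)}+S^2\delta]$. All of them lie in $[-S^2\delta,\ \sup\ell+\varepsilon+S^2\delta]$. Consequently $T_J\le\sup\ell+2$ and $\max_j\tau_j\to0$.

The integral of $q$ over a subset of $[0,\infty)$ of measure $T$ is at least $T^2/2$. Hence, uniformly in $i$,
$$\sum_{j\le i}\tau_jq_{b(j)}\ge T_i^2/2-o(1).$$
Since $k=dm/d\ln\lambda$,
$$m_i-m_-=\sum_{j<i}\eta\delta k_j+o(1)=2(1+\varepsilon)\sum_{j<i}\tau_j\big(\ell(m_j)+\varepsilon-q_{b(j)}\big)+o(1).$$

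Define $z(q)=m_i$ on $[T_{i-1},T_i)$. For small $h$, the last two displays give
$$z(q)\le m_-+\int_0^q2\big(\ell(z(s))-s\big)\,ds+C\varepsilon,\qquad0\le q<T_J,$$
where $C$ depends only on $\sup\ell$. Let $y$ solve (3) from $m_-$. Because $\ell$ is nondecreasing and Lipschitz,
$$(z-y)^+(q)\le C\varepsilon+2\operatorname{Lip}(\ell)\int_0^q(z-y)^+(s)\,ds.$$
Gronwall's inequality yields $m_J\le M(\ell,m_-)+C'\varepsilon$, with $C'$ depending only on $\ell$. Let $h\to0$, so that $m_J\to m_+$, and then let $\varepsilon\to0$. ∎

### A.5. Proofs of Corollary 1 and Theorem 3

For the corollary, put $m_\pm=m(\lambda_\pm)$. By Lemma 1 and Theorem 2, the limit is the least $\beta$ for which the profile $2\beta\sqrt m$ on $[m_-,m_+]$ has reach at least $m_+$.

Let $\beta=\sin\alpha<1$, and substitute $w=q/\sqrt y$ in $y'=4\beta\sqrt y-2q$. While $y$ increases,
$$\frac{d\ln y}{dw}=\frac{2(2\beta-w)}{1-2\beta w+w^2}.$$
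The maximum occurs at $w=2\beta$, so
$$\ln\frac{\max y}{m_-}=\int_0^{2\beta}\frac{2(2\beta-w)\,dw}{(w-\beta)^2+1-\beta^2}=4\alpha\tan\alpha.$$
The right side increases from $0$ to $\infty$ on $(0,\pi/2)$, which proves the corollary.

For Theorem 3, the reach $M(c\theta,0)$ is continuous and nondecreasing in $c$, with limits $0$ and $\infty$. Thus $c^*$ exists. Apply (6) with $\ell=c^*\theta$, $m_-=0$ and $m_+=m(\Lambda)$. It gives $R/\bar R\ge1-(c^*+o(1))\sqrt h$ uniformly over $0<\lambda<\Lambda$. Since $R^D\le\bar R$, the stated ratio is attained.

For the converse, a constant profile $\varepsilon$ has reach $x+\varepsilon^2$ from $x$. Covering $(0,v)$ by finitely many open intervals of length at most $\varepsilon^2$ and applying Theorem 2 to each shows that
$$\sup_{\lambda>\lambda_0}\big(\bar R(\lambda)-R^D(\lambda)\big)=o(\sqrt h).\tag{10}$$
Suppose that, along a sequence $h\to0$, some rules guaranteed $1-c\sqrt h$ with $0<c<c^*$. By (10), they would satisfy (4) with $\ell=c\theta$ on $(0,m(\Lambda))$. Theorem 2 would then give $M(c\theta,0)\ge m(\Lambda)$, contradicting the definition of $c^*$. ∎
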